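# Conditional Lower Bounds and a Margin Threshold for Differentially Private Spectral Densest-$k$-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ largest entries of a graph's principal component (PC) often induce a dense subgraph. Khayatian, Vullikanti and Konar privatize this heuristic with noise scaled to a local sensitivity bound $\beta$, and observe little loss of density on well-behaved networks. We study when an efficient edge-private algorithm can guarantee this, for fixed $\epsilon$ and inverse-polynomial $\delta$.

A large eigen-gap and a flat PC are not enough. Under the randomized Almost-Exponential Time Hypothesis, for every $\gamma\in(0,1)$, every polynomial-time private algorithm has expected density at most $2^{-(\ln n)^{1-\gamma}}$ on some nearly regular expanders where the heuristic returns a clique. An inefficient private algorithm attains density $1-o(1)$ on the same graphs.

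The relevant quantity is the margin between the $k$th and $(k+1)$st entries of the PC. For $2\ln^4n\le k\le n/2$, we give a polynomial-time private algorithm that loses $o(1)$ density on such expanders once the margin exceeds $C\beta\ln n/(\epsilon\lambda_1)$, where $\lambda_1$ is the top eigenvalue. Under a randomized form of $\mathsf{FPT}\ne\mathsf{W[1]}$, this margin is optimal up to a constant factor. For general graphs with eigen-gap at least $C\ln n/\epsilon$, the threshold under either hypothesis is $\beta/(\epsilon\sqrt k)$, up to logarithmic factors.

## 1 Introduction

**Background:** The densest-$k$-subgraph problem (D$k$S) asks for $k$ vertices spanning as many edges as possible. A practical heuristic [PMDC14] computes the PC $v$ of the adjacency matrix and returns the set $S_k$ of its $k$ largest entries. Since D$k$S is intractable, the density of $S_k$ is a natural benchmark for an efficient private algorithm.

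**Differential privacy:** Khayatian, Vullikanti and Konar [KVK25] use this benchmark. They bound the local sensitivity of $v$ by a quantity $\beta$, which is small when the eigen-gap is large and $v$ is flat. Their Propose-Test-Release (PTR) algorithm adds Gaussian noise calibrated to at least $\beta$ and then selects $k$ entries. In experiments, its density is close to that of $S_k$. They single out expanders as favorable inputs.

We ask how far this observation can be turned into a guarantee, by any algorithm. There is no statistical obstacle. The exponential mechanism [MT07], run over all $k$-sets, comes within $O(\ln n/(\epsilon k))$ of the optimal density on every graph. Without privacy there is no computational obstacle, since $S_k$ is easy to compute. The difficulty appears only when privacy and efficiency are required together.

**Contributions:** Fix $\epsilon\le1$ and $\delta=n^{-a}$, and let $\Delta_k$ be the margin between the $k$th and $(k+1)$st entries of $v$. Our lower bounds use one of two unproved worst-case hypotheses, stated in Section 3. Hypothesis (H1) is a randomized form of $\mathsf{FPT}\neq\mathsf{W[1]}$, and (H2) is randomized Almost-ETH.

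**(1)** Under (H2), every polynomial-time private algorithm falls short of the benchmark by an almost-polynomial factor on some expanders with a flat PC (Theorem 3).

**(2)** Apart from a few coordinates, one edge moves $v$ by much less than $\beta$ (Theorem 1). This gives an efficient algorithm that matches the benchmark at margins far below $\beta$ (Theorem 2). On some graphs it attains density $1-o(1)$ while Gaussian output perturbation attains $o(1)$ (Proposition 1).

**(3)** Under either hypothesis, little further improvement is possible (Theorems 3 and 4). The table lists margins in units of $\beta/\epsilon$. "Sufficient" means a density loss of $O((\ln n)^{-1/3})$ for $2\ln^4n\le k\le n/2$.

| Graphs | Sufficient | Insufficient under (H1) | Insufficient under (H2) |
|---|---|---|---|
| Flat expanders | $C\ln n/\lambda_1$ | $c\ln n/\lambda_1$ | $(\ln n)^{1-\gamma}/\lambda_1$ |
| Eigen-gap $\ge C\ln n/\epsilon$ | $C\ln^3 n/\sqrt k$ | $c\ln n/\sqrt k$ | $(\ln n)^{1-\gamma}/\sqrt k$ |

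Here $\gamma>0$ is arbitrarily small, and $c>0$ depends on $a$ and on the exponent of the running time.

## 2 Related Work

**Private principal components:** Hardt and Roth [HR13] and d'Orsi and Novikov [dON25] give private eigenvector algorithms whose error is governed by coherence. The lower bound in [HR13] is information-theoretic and concerns the released vector. It does not constrain an algorithm that releases only a dense set, which need not resemble $S_k$.

**Dense subgraphs:** Fan and Zou [FZ26] determine the optimal private additive error for densest subgraph without a size constraint, and attain it in polynomial time. For non-private D$k$S, Manurangsi [Man26] proves almost-polynomial hardness even on graphs containing a $k$-clique, and we use his soundness theorem. Such hardness does not directly apply here, because our instances are solved by one eigenvector computation. Describing a dense set through a few seed vertices goes back to Feige and Seltser [FS97].

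**Computational costs of privacy:** Group privacy has been used to prove computational lower bounds by Bun [Bun20] for learning, by Georgiev and Hopkins [GH22] for estimation, and by Kamath, Kumar and Manurangsi [KKM26] for combinatorial optimization. We use the same principle. The new step is to make the PC itself decode a short hint, with a margin that matches an algorithm. We know of no earlier margin threshold for private D$k$S.

## 3 Preliminaries

**Differential privacy on graphs:** Graphs are simple, with vertex set $[n]$. We write $G\sim G'$ if they differ in one edge. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(G)\in O]\le e^\epsilon\Pr[\mathcal M(G')\in O]+\delta$$
for all $G\sim G'$ and all events $O$. Our algorithms also receive a public $k$ and return a $k$-set $Y$. Its density is $\operatorname{den}_G(Y)=e_G(Y)/\binom k2$, where $e_G(Y)$ counts the edges inside $Y$.

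**Spectral quantities:** Order the eigenvalues of the adjacency matrix $A$ so that $\lambda_1\ge|\lambda_2|\ge\cdots$, and let $\mathsf{GAP}=\lambda_1-|\lambda_2|$. When $\mathsf{GAP}>0$, the PC $v$ is the nonnegative unit eigenvector for $\lambda_1$. Write $v_{(1)}\ge\dots\ge v_{(n)}$ for its entries, and set
$$c_\pi=\sqrt{v_{(1)}^2+v_{(2)}^2},\qquad \beta=\frac{2c_\pi}{\mathsf{GAP}},\qquad \Delta_k=v_{(k)}-v_{(k+1)}.$$
Ties in $S_k$ are broken by index, and $S_k=[k]$ if $\mathsf{GAP}=0$. The maximum degree is $d_{\max}$.

**Fact 1** [KVK25, Theorem 1]. *If $\mathsf{GAP}(G)>2+\sqrt2$ and $G'\sim G$, then $\|v'-v\|_2\le\beta(G)$.*

**Definition 1.** A graph is a *flat expander* if
$$\lambda_1\ge\sqrt n/2,\qquad d_{\max}\le2\lambda_1,\qquad|\lambda_2|\le2\sqrt{\lambda_1},\qquad\|v\|_\infty\le2/\sqrt n.$$

**Complexity hypotheses:** Both refer to bounded-error randomized algorithms.

**(H1)** There is no constant $C_0$ such that, for every fixed $r$, $r$-Clique on $N$-vertex graphs can be decided in time $O(N^{C_0})$.

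**(H2)** For every $\gamma>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{M^{1-\gamma}})$.

The second is the randomized version of Almost-ETH [Man26, Hypothesis 3 and Lemma 4]. That paper reports that ETH and Gap-ETH have been refuted, and we use neither.

## 4 Analyzing the sensitivity of most coordinates

For an integer $q\ge2$, define
$$\sigma_q(G)=\beta\cdot\min\Bigl\{\frac{3d_{\max}}{\lambda_1^2},\ \frac1{\sqrt q}\Bigr\}.$$

**Theorem 1.** *Let $g=\mathsf{GAP}(G)\ge40$ and $G'\sim G$. Then $|v_i'-v_i|\le\sigma_q(G)$ for all but at most $q$ vertices $i$. Moreover, $\mathsf{GAP}(G')\ge g-2$ and $\sigma_q(G')\le(1+8/g)\,\sigma_q(G)$.*

*Proof.* See Appendix B. ∎

On a nearly regular graph, only the endpoints of the changed edge can move by more than $O(\beta/\lambda_1)$. Output perturbation pays for those two coordinates at every vertex. An algorithm seeking a dense set can afford to misplace them.

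## 5 The Margin-Testing Mechanism

Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $T=\lceil\frac6\epsilon\ln\frac1\delta\rceil$. Assume $qT<k\le n/2$.

**• Construction of the test:** For an integer $1\le s\le T$, call $G$ *$s$-safe* if $\mathsf{GAP}(G)\ge40T+2s$ and
$$v_{(k-j)}-v_{(k+1+j)}\ge3s(1+1/T)^s\sigma_q(G),\qquad j=q(T-s).$$
Let $\phi(G)$ be the largest such $s$, or $0$ if there is none.

**Lemma 1.** *If $G\sim G'$, then $|\phi(G)-\phi(G')|\le1$. If also $\phi(G)\ge1$, then $|S_k(G)\setminus S_k(G')|\le qT$.*

*Proof.* See Appendix C. ∎

**• Overview of Algorithm 1:** Phase I is a PTR test [DL09] with a surrogate distance, as in [KVK25]. Phase II treats $S_k$ as a private dataset and runs a variant of private multiplicative weights [HLM12]. Its queries are the rows of a randomized-response copy of $A$. Phase III finds a set with nearly the same answers, by the linearization used for dense instances in [AKK95].

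The parameters are
$$\theta=\frac{2qT}k,\quad\kappa=\Bigl(\frac{\theta\ln^2n}\epsilon\Bigr)^{1/3},\quad R=\Bigl\lceil\frac{\ln n}{\kappa^2}\Bigr\rceil,\quad\tau=\frac\epsilon{6R\theta},\quad\eta=\sqrt{\frac{2\ln n}R}.$$

> **Algorithm 1**
>
> *Phase I.* If $\phi(G)+\mathrm{Lap}(3/\epsilon)\le T/2$, stop and return $[k]$.
>
> *Phase II.* Draw a symmetric matrix $W$ with zero diagonal and independent $\pm1$ entries above it, where $\Pr[W_{ij}=1]=\frac12+\frac\epsilon8A_{ij}$. Let $x=\mathbf 1_{S_k}/k$ and $p_1=\mathbf 1/n$. For $t=1,\dots,R$:
> 1. Choose $u_t$ among the $2n$ rows of $W$ and $-W$, with probability proportional to $\exp(\tau\langle u_t,x-p_t\rangle)$.
> 2. Let $p_{t+1}$ be the probability vector proportional to $p_t(i)e^{\eta u_t(i)}$.
>
> *Phase III.* Let $\bar p=\frac1R\sum_{t\le R}p_t$. Minimize $\|W(y-\bar p)\|_\infty$ over probability vectors $y$ with entries at most $1/k$. Round $ky$ to a $k$-set $Y$ by Lemma 5, and return $Y$.

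The test compares algebraic numbers of polynomial size and can be evaluated exactly in polynomial time. Phase III solves a linear program.

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-DP on all graphs. If $\mathsf{GAP}\ge42T$ and $\Delta_k\ge9T\sigma_q(G)$, then*
$$\mathbb E\operatorname{den}_G(Y)\ge\operatorname{den}_G(S_k)-\delta-O\Bigl(\Bigl(\frac{qT\ln^2n}{\epsilon^4k}\Bigr)^{1/3}\Bigr).$$

*Proof.* See Appendix C. ∎

Taking $q=\lfloor k/\ln^4n\rfloor$ gives the following.

**Corollary 1.** *Fix $\epsilon\in(0,1]$ and $a>0$. Let $\delta=n^{-a}$ and $2\ln^4n\le k\le n/2$, with $n$ large. For a constant $C=C(a)$, the expected loss against $S_k$ is $O_{a,\epsilon}((\ln n)^{-1/3})$ whenever*
$$\mathsf{GAP}\ge\frac{C\ln n}\epsilon,\qquad\Delta_k\ge\frac{C\beta\ln n}\epsilon\,\min\Bigl\{\frac{d_{\max}}{\lambda_1^2},\frac{\ln^2n}{\sqrt k}\Bigr\}.$$

**Proposition 1.** *With these privacy parameters, there are arbitrarily large flat expanders, with $k=n^{\Omega(1)}$, on which Algorithm 1 has expected density $1-o(1)$. On the same graphs, adding i.i.d. Gaussian noise of standard deviation $\Omega(\beta)$ to $v$ and keeping the $k$ largest or $k$ smallest entries gives expected density $o(1)$.*

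*Proof.* See Appendix D. ∎

## 6 Lower Bounds

In this section, $\epsilon>0$ and $a>0$ are any fixed constants, and $\mathcal M$ is any polynomial-time $(\epsilon,n^{-a})$-DP algorithm. We may assume $a\le1$. Under (H1), the constant $c>0$ depends only on $a$ and the exponent of the running time.

**Theorem 3 (Expanders).** *In each case below, there are arbitrarily large flat expanders $G$, with $k=n^{\Omega(1)}$, for which $S_k$ is a clique and the stated bounds hold.*

*(a) Under (H1),*
$$\Delta_k\ge\frac{c\,\beta\ln n}{\epsilon\lambda_1},\qquad\mathbb E\operatorname{den}_G(\mathcal M(G))\le1-c.$$

*(b) Under (H2), for any fixed $\gamma\in(0,1)$,*
$$\Delta_k\ge\frac{\beta(\ln n)^{1-\gamma}}{\epsilon\lambda_1},\qquad\mathbb E\operatorname{den}_G(\mathcal M(G))\le2^{-(\ln n)^{1-\gamma}}.$$

**Theorem 4 (General graphs).** *Under (H1), there are arbitrarily large graphs $G$, with $k=n^{\Omega(1)}$, $\mathsf{GAP}\ge\lambda_1/180=n^{\Omega(1)}$ and $\operatorname{den}_G(S_k)\ge1-n^{-\Omega(1)}$, for which*
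$$\Delta_k\ge\frac{c\,\beta\ln n}{\epsilon\sqrt k},\qquad\mathbb E\operatorname{den}_G(\mathcal M(G))\le1-c.$$
*Under (H2), the same holds with $c=(\ln n)^{-\gamma}$, for any fixed $\gamma\in(0,1)$.*

*Proofs.* See Appendix F. ∎

Each reduction builds a graph $G_0$ in which a dense set is hard to find. Someone who knows the solution could edit $O(\ln n/\epsilon)$ edges so that the PC points to it. The reduction never makes these edits, but privacy forces $\mathcal M$ to succeed occasionally without them.

**• Erasing the hint:**

**Lemma 2.** *Let $n$ be large, and let $G$ and $G_0$ differ in $t\le a\ln n/(4\epsilon)$ edges. Suppose $\mathbb E\operatorname{den}_G(\mathcal M(G))\ge\rho+n^{-a/4}$, where $\rho\ge0$. Then, with probability at least $1/n$, the set $\mathcal M(G_0)$ has density greater than $\rho-t/\binom k2$ in $G_0$.*

*Proof.* The event $O=\{Y:\operatorname{den}_G(Y)>\rho\}$ has probability at least $n^{-a/4}$ under $\mathcal M(G)$. Applying privacy $t$ times, its probability under $\mathcal M(G_0)$ is at least
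$$e^{-\epsilon t}n^{-a/4}-tn^{-a}\ge n^{-a/2}-tn^{-a}\ge1/n.$$
The edits change the density of any set by at most $t/\binom k2$. ∎

**• Decoding in an expander:** Raising the degrees of a few seeds changes every other entry of the PC in proportion to its number of seed neighbors. The PC therefore computes a common neighborhood.

**Lemma 3.** *Given a graph $H$ on $w$ vertices, with $w$ large, one can construct in polynomial time a graph $G_0\supseteq H$ on $n=\Theta(w^6)$ vertices with the following properties.*

*(i) Every $k$-set $Y$ satisfies $e_{G_0}(Y)\le e_H(Y\cap V(H))+2k^{3/2}$.*

*(ii) Let $U$ be a clique of $r\ge2$ vertices in $H$. Let $K$ consist of $U$ and its common neighbors in $H$, and let $k=|K|$. For every integer $1\le m\le w$, some $3rm$ edits turn $G_0$ into a flat expander $G\supseteq H$ with $S_k=K$ and $\Delta_k\ge m\beta/(2\lambda_1)$.*

*Proof.* See Appendix D. ∎

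**• Decoding through hubs:** Vertices of degree about $\lambda_1^2$ can pass a constant fraction of the sensitivity $\beta$ to a whole block of other vertices.

**Lemma 4.** *Given a regular graph $H$ on $N$ vertices, with $N$ large, one can construct in polynomial time a graph $G_0$ on $n$ vertices, $N^5\le n=O(N^7)$, with the following properties. Let $2\le r\le N$ and $k=rN^2+N$.*

*(i) If $H$ has no $r$-clique, every $k$-set of $G_0$ has density at most $1-2/r^2+O(1/N)$.*

*(ii) If $H$ has an $r$-clique, $m\ge8$ and $r(m+1)\le N$, then adding some $rm$ edges gives a graph $G$ with*
$$\operatorname{den}_G(S_k)\ge1-O(1/N),\qquad\mathsf{GAP}\ge\frac{\lambda_1}{180}=\Omega(N^2),\qquad\Delta_k\ge\frac{m\beta}{1500\sqrt k}.$$

*Proof.* See Appendix E. ∎

## 7 Conclusions

Under either hypothesis, small local sensitivity does not by itself allow an efficient private algorithm to match the spectral heuristic. A margin is also needed, though it can be smaller than the noise scale of output perturbation by a factor of about $\lambda_1$ on flat expanders and about $\sqrt k$ in general.

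These are worst-case, asymptotic results, and they do not conflict with the experiments in [KVK25]. Algorithm 1 is slower than output perturbation, and we have not tested it on data. For general graphs, a factor $\ln^2n$ remains between Corollary 1 and the bound under (H1).

## A Supporting Lemmata

The first lemma is an instance of pipage rounding [AS04].

**Lemma 5.** *Let $W$ be symmetric, with zero diagonal and entries at most $1$. Given $z\in[0,1]^n$ with integer sum $k$, one can find in polynomial time a $k$-set $Y$ with $\mathbf 1_Y^\top(W+I)\mathbf 1_Y\ge z^\top(W+I)z$.*

*Proof.* If $z$ is not integral, it has two fractional coordinates $i,j$. The form is convex along $e_i-e_j$, since its quadratic coefficient is $2-2W_{ij}\ge0$. Move to the better endpoint of the feasible segment. This makes another coordinate integral without lowering the form. Repeat. ∎

The *blow-up* $H[b]$ replaces each vertex of $H$ by a $b$-clique, called a block, and each edge by a complete bipartite graph.

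**Lemma 6.** *If $H$ has at least $r$ vertices and no $r$-clique, then any set of at most $rb$ vertices of $H[b]$ spans at most $(1-2/r^2)\binom{rb}2$ edges.*

*Proof.* Enlarge the set to a set $Y$ of size $rb$, and let $z_j$ be the fraction of block $j$ in $Y$. By Lemma 5,
$$2e(Y)+rb=b^2z^\top(A_H+I)z\le b^2(r^2-2).$$
Hence $e(Y)\le\binom{rb}2-b^2$, which implies the claim. ∎

**Fact 2** ([Din07], as stated in [Man26, Theorem 6]). *For some constants $\varepsilon_0,d_0>0$, a polynomial-time reduction maps 3SAT formulas with $M$ clauses to 3SAT formulas with $O(M\operatorname{polylog}M)$ clauses, in which each variable occurs in at most $d_0$ clauses. Satisfiable formulas stay satisfiable. Unsatisfiable formulas map to formulas of value at most $1-\varepsilon_0$, the value being the largest fraction of clauses that can be satisfied together.*

For a formula $\psi$ on $N$ variables, let $H_{\psi,\ell}$ have as vertices all partial assignments to $\ell$ variables. Two are adjacent if they are consistent and satisfy every clause whose variables they jointly assign.

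**Fact 3** [Man26, Theorem 7]. *There is $c_0=c_0(\varepsilon_0,d_0)>0$ with the following property. Suppose $\psi$ has value at most $1-\varepsilon_0$, each variable occurs in at most $d_0$ clauses, and $N^{3/4}/c_0\le\ell\le N/2$. Then every $\binom N\ell$-set of $H_{\psi,\ell}$ has density at most $2^{-c_0\ell^4/N^3}$.*

## B Proof of Theorem 1

Write $A'=A+E$, $\lambda=\lambda_1(G)$, $\mu=\lambda_1(G')$ and $d=d_{\max}(G)$. Then $d\ge\lambda\ge g$. Since $\|E\|=1$, Weyl's inequality gives $\mu\ge\lambda-1$ and $\mathsf{GAP}(G')\ge g-2$. Fact 1 gives $c_\pi'\le(1+2/g)c_\pi$. Therefore, for $g\ge40$,
$$\frac{\sigma_q(G')}{\sigma_q(G)}\le\frac{(1+2/g)(1+1/g)}{(1-2/g)(1-1/g)^2}\le1+\frac8g.$$

By Fact 1, at most $q$ coordinates move by more than $\beta/\sqrt q$. It remains to show that a vertex $i$ outside the changed edge moves by at most $3\beta d/\lambda^2$.

Let $P=I-vv^\top$. Let $\Gamma$ be the inverse of $\mu I-A$ on $v^\perp$, extended by $\Gamma v=0$. Then $\|\Gamma\|\le1/(g-1)$, and $(\mu I-A)v'=Ev'$ gives $Pv'=\Gamma Ev'$. Checking on each eigenvector shows that
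$$\Gamma=\frac P\mu+\frac{AP}{\mu^2}+\frac{A\Gamma A}{\mu^2}.$$

Every vertex $h$ satisfies $\lambda v_h\le\|Ae_h\|_2\le\sqrt d$. For $h\ne i$, it follows that
$$|P_{ih}|\le\frac d{\lambda^2},\qquad|(AP)_{ih}|=|A_{ih}-\lambda v_iv_h|\le\frac d\lambda,\qquad|(A\Gamma A)_{ih}|\le\frac d{g-1}.$$
Thus
$$|\Gamma_{ih}|\le\frac{3d}{\lambda^2g(1-1/g)^3}\le\frac{3.3\,d}{\lambda^2g}.$$
The vector $Ev'$ is supported on the changed edge, and $\|Ev'\|_1\le\sqrt2c_\pi'\le1.5c_\pi$. Hence $|(Pv')_i|\le2.5\beta d/\lambda^2$.

Finally, $v'-v=Pv'-(1-\langle v,v'\rangle)v$, and
$$(1-\langle v,v'\rangle)v_i\le\frac{\beta^2c_\pi}2=\frac{\beta c_\pi^2}g\le\frac2g\cdot\frac{\beta d}{\lambda^2}.$$
The two bounds sum to less than $3\beta d/\lambda^2$. ∎

## C Proofs of Lemma 1 and Theorem 2

**The test.** Let $G$ be $s$-safe and $G'\sim G$. Put $j=q(T-s)$ and $\sigma=\sigma_q(G)$. Take the top $k-j$ and the bottom $n-k-j$ vertices in the ordering of $v$. Remove the at most $q$ exceptions of Theorem 1, and call the remaining sets $V^+$ and $V^-$.

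Every entry of $v'$ on $V^+$ exceeds every entry on $V^-$ by at least
$$\bigl(3s(1+1/T)^s-2\bigr)\sigma>3(s-1)(1+1/T)^s\sigma\ge3(s-1)(1+1/T)^{s-1}\sigma_q(G').$$
This bounds $v'_{(k-j-q)}-v'_{(k+1+j+q)}$ from below. The gap drops by at most $2$, so $G'$ is $(s-1)$-safe when $s\ge2$. Thus $\phi(G')\ge\phi(G)-1$, and symmetry gives sensitivity $1$.

The separation is strict, so $S_k(G')$ either contains $V^+$ or avoids $V^-$. In the first case it omits at most $j+q\le qT$ vertices of $S_k(G)$. In the second it has at most $j+q$ vertices outside $S_k(G)$. The two sets have equal size, so Lemma 1 follows. ∎

**Privacy.** Phase I is $\epsilon/3$-DP. Fix $G\sim G'$.

If $\phi(G)=0$, the algorithm continues on $G$ with probability at most $\delta/2$. The privacy inequality for $(G,G')$ then follows from the one for stopping.

If $\phi(G)\ge1$, Lemma 1 gives $\|x-x'\|_1\le\theta$. The likelihood ratio of $W$ is at most $(1-\epsilon/4)^{-1}\le e^{\epsilon/3}$. Given $W$ and the earlier choices, the likelihood ratio of each $u_t$ is at most $e^{2\tau\theta}=e^{\epsilon/(3R)}$. The output is a function of the test outcome, $W$ and the $u_t$, so the total ratio is at most $e^\epsilon$. The unused $\delta/2$ absorbs finite-precision sampling.

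**Utility.** The hypotheses make $G$ $T$-safe, so Phase I continues with probability at least $1-\delta/2$. Condition on this event. We may assume $\kappa\le1$, since otherwise the claim is trivial.

A distribution on $2n$ items has entropy at most $\ln(2n)$. Given the past, the exponential weights therefore satisfy
$$\mathbb E\langle u_t,x-p_t\rangle\ge\|W(x-p_t)\|_\infty-\frac{\ln(2n)}\tau\ge\|W(x-p_t)\|_\infty-24\kappa.$$
The regret bound for multiplicative weights with gains in $[-1,1]$ [CL06, Theorem 2.2] is
$$\frac1R\sum_t\langle u_t,x-p_t\rangle\le\frac{\ln n}{\eta R}+\frac\eta2\le\sqrt2\,\kappa.$$
By convexity, $\mathbb E\|W(x-\bar p)\|_\infty\le26\kappa$. Since $x$ is feasible in Phase III, $\mathbb E\|W(x-y)\|_\infty\le52\kappa$.

Now $x^\top Wx-y^\top Wy=(x+y)^\top W(x-y)$ and $\|x+y\|_1=2$. Lemma 5 and $\mathbb EW=\frac\epsilon4A$ give
$$\mathbb E\,\mathbf 1_Y^\top W\mathbf 1_Y\ge\tfrac\epsilon4\mathbf 1_{S_k}^\top A\mathbf 1_{S_k}-104\kappa k^2-k.$$

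For a fixed $k$-set $Z$, Hoeffding's lemma shows that $\mathbf 1_Z^\top(W-\frac\epsilon4A)\mathbf 1_Z$ is subgaussian with variance proxy $2k^2$. The expected maximum over the at most $n^k$ sets is thus at most $2k^{3/2}\sqrt{\ln n}$. This bound also covers the random set $Y$.

Since $1/k\le\ln n/k\le\kappa^3\le1$, all error terms are $O(\kappa k^2)$. Dividing by $\epsilon k(k-1)/4$ gives a density loss of $O(\kappa/\epsilon)$. ∎

## D Proofs of Lemma 3 and Proposition 1

All $o(1)$ terms refer to $w\to\infty$ and are uniform in $H$, $U$ and $m$. We write $J$ for an all-ones matrix.

**The host graph.** We use a variant of the classical polarity graph. Let $\mathbb F$ be the field whose order $Q$ is the power of two in $[w^3,2w^3)$. Put $D=Q-1$ and $n=QD$. Define $X$ on $\mathbb F^*\times\mathbb F$ by joining $(x,y)$ and $(x',y')$ when $y+y'=xx'$. It is $D$-regular. It has no loops, because the characteristic is two.

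Two distinct vertices have one common neighbor if they differ in both coordinates, and none otherwise. So $X$ has no 4-cycle, and
$$A_X^2=DI+(J_D-I)\otimes(J_Q-I).$$
On $\mathbf 1^\perp$ this matrix has eigenvalues $0$, $1$ and $Q$. Hence $\|A_X-J/Q\|=\sqrt Q$.

**Embedding $H$.** Choose a set $Z\subset\mathbb F$ of size $w$ with $1\notin Z+Z$, and identify $V(H)$ with $\{1\}\times Z$. In $X$, these vertices are pairwise non-adjacent and have disjoint neighborhoods.

Give each edge $e$ of $H$ its own label $x_e\notin\{0,1\}$ with $x_e^2\notin Z+Z$. Squaring is injective, so at least $Q-2-w^2\ge w^2$ labels are available. For $e=\{h,h'\}$ with $h=(1,y)$ and $h'=(1,y')$, put
$$u=(x_e,y+x_e),\qquad u'=(x_e,y'+x_e).$$
Replace the edges $hu,h'u'$ by the non-edges $hh',uu'$.

The resulting graph $G_0$ is $D$-regular and induces $H$ on $V(H)$. Every other vertex has at most one neighbor in $V(H)$. Each edge lies in $H$, in $X$, or in the matching formed by the pairs $uu'$. A graph on $k$ vertices with no 4-cycle has at most $k^{3/2}$ edges, which proves (i).

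**The hint.** Greedily choose $rm$ disjoint edges of $G_0$ that avoid $V(H)$ and all neighbors of $U$. At most $w+wD+2w^2<n/2$ vertices are ever excluded. The choice is possible because a regular graph of positive degree has no vertex cover smaller than $n/2$.

Assign $m$ of these edges to each $h\in U$, and replace each assigned edge $uu'$ by $hu$ and $hu'$. This takes $3rm$ edits and defines $G$. Degrees are $D+2m$ on $U$ and $D$ elsewhere. A vertex outside $V(H)$ still has at most one neighbor in $U$.

**The spectrum.** At each vertex, $G$ differs from $X$ in at most $4w$ edges. So two distinct vertices have $O(w)$ common neighbors, and $B=A_G-J/Q$ satisfies
$$\|B\|\le\sqrt Q+4w=(1+o(1))\sqrt D.$$
The degrees give $\lambda:=\lambda_1\in[D,D+2m]$. Interlacing gives $|\lambda_2|\le\|B\|$.

**The principal component.** The eigenvalue equation reads $(\lambda I-B)v=(\mathbf 1^\top v/Q)\mathbf 1$. Since $B\mathbf 1=2m\mathbf 1_U$, the vector $v$ is a positive multiple of
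$$f=(I-B/\lambda)^{-1}\mathbf 1=\mathbf 1+\frac{2m}\lambda\mathbf 1_U+\frac{2m}{\lambda^2}\,\xi,\qquad\xi=\sum_{j\ge1}\frac{B^j\mathbf 1_U}{\lambda^{j-1}}.\tag{1}$$
Here $\|\xi\|_2=O(\sqrt{Dr})=o(\lambda)$.

Fix $i\notin U$, and let $n_i$ be its number of neighbors in $U$. The terms of $\xi_i$ are as follows.

- The term $j=1$ equals $n_i-r/Q$.
- For $h\in U$, the entry $(B^2)_{ih}$ differs by $O(1)$ from the number of common neighbors of $i$ and $h$. So the term $j=2$ is $O(rw/D)=o(1)$.
- The remaining terms have total Euclidean norm $O(\sqrt{r/D})=o(1)$.

Thus $\xi_i=n_i+o(1)$. We have $n_i=r$ on $K\setminus U$ and $n_i\le r-1$ outside $K$. The entries of $f$ on $U$ are $1+(2+o(1))m/\lambda$, and they are the largest because $r=o(\lambda)$. Hence $S_k=K$.

Every entry of $f$ is $1+o(1)$, so $G$ is a flat expander and
$$\Delta_k\ge\frac{(2-o(1))m}{\lambda^2\sqrt n},\qquad\beta=\frac{2\sqrt2+o(1)}{\lambda\sqrt n}.$$
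This proves (ii). ∎

**Proof of Proposition 1.** Take $H$ complete, $k=w$, $r=2$ and $m=\lceil\ln^2n\rceil$. Corollary 1 gives the first claim.

By (1), the restriction of $v$ to the complement of $U$ is within Euclidean distance $O(m\beta/\sqrt D)=o(\beta)$ of a constant vector. After adding the noise, its law is within total variation $o(1)$ of one with exchangeable coordinates. Under that law, either selected set consists of at most two seeds and a uniformly random set of other vertices. Its expected density is $O(1/k+D/n)=o(1)$. ∎

## E Proof of Lemma 4

**The construction.** Let $H$ be $(D-1)$-regular, and put $b=N^2$ and $L=10bD$. The graph $G_0$ has four layers:

1. A pool of $L^2/N$ vertices.
2. Hubs $h_1,\dots,h_N$, each joined to the whole pool.
3. Sets $C_1,\dots,C_N$ of $L^2$ connectors each, with $h_j$ joined to all of $C_j$.
4. The blow-up $H[b]$, with blocks $B_1,\dots,B_N$.

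For each $j$, split $C_j$ and $B_j$ into $N$ equal groups, and join corresponding groups completely. A connector has $N$ neighbors in its block, and a block vertex has $L^2/N$ connector neighbors.

**Proof of (i).** Every edge outside $H[b]$ has an endpoint of degree at most $N+1$. Such edges contribute $O(Nk)$ to a $k$-set. Discarding at most $N$ block vertices loses at most $Nk$ further edges and leaves at most $rb$ block vertices. Now apply Lemma 6.

**The hint and the gap.** Let $U$ be an $r$-clique of $H$. Add $r$ disjoint stars among the hubs, each with $m$ leaves, centered at the $h_j$ with $j\in U$. Call their adjacency matrix $F$ and the resulting graph $G$. Then $\|F\|\le m=o(L)$.

In $G_0$, the normalized indicators of the four layers span an invariant subspace. On it, the adjacency matrix is
$$L\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&\omega\end{pmatrix},\qquad\omega=\frac{bD-1}L=\frac1{10}-\frac1L.$$
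Let $\varphi=(1+\sqrt5)/2$. The four-vertex path has eigenvalues $\pm\varphi,\pm1/\varphi$ and top eigenvector $(1,\varphi,\varphi,1)$. Testing on that vector shows that the top eigenvalue above is at least $(\varphi+0.013)L$. It is at most $(\varphi+0.1)L$, and the other three lie in $[-\varphi L,(1/\varphi+0.1)L]$.

On the orthogonal complement, the pool edges act as zero. The hub–connector and connector–block bipartite matrices each have norm $L$, so together these edges have norm at most $\sqrt2L$. The edges of $H[b]$ add at most $L/10$, and $\sqrt2+0.1<\varphi$.

After adding $F$, we conclude that
$$\mathsf{GAP}(G)\ge L/100,\qquad\mu:=\lambda_1/L\in[1.6,1.8].$$

**The principal component.** The graph is connected, so $v$ is positive. By symmetry, it is constant on the pool, on each $C_j$ and on each $B_j$. Write its values as $x_j$ on $h_j$, $y_j/L$ on $C_j$, and $z_j/N$ on $B_j$. For a scalar $\zeta$ and a row-stochastic matrix $\Pi$, the eigenvalue equations are
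$$\mu x=\zeta\mathbf 1+y+Fx/L,\qquad\mu y=x+z,\qquad\mu z=y+\omega\Pi z.$$
The last two give
$$x=(\mu^2-1)z-\mu\omega\Pi z.\tag{2}$$
Substituting into the first gives, for another scalar $\zeta'$,
$$z=\zeta'\mathbf 1+\vartheta\,\Pi z+\frac\alpha LFx,\tag{3}$$
where
$$\alpha=\frac1{\mu(\mu^2-2)}\in[0.44,1.12],\qquad\vartheta=\omega(\mu^2-1)\alpha\le\frac15.$$

Let $\bar x=\max_jx_j$, and let $\operatorname{osc}$ denote the largest entry of a vector minus its smallest. The matrix $\Pi$ does not increase $\operatorname{osc}$, and the entries of $Fx$ lie in $[0,m\bar x]$. So (3) gives
$$\operatorname{osc}(z)\le\frac{5\alpha m\bar x}{4L}=o(\bar x).$$
By (2), every $x_j$ is $(1-o(1))\bar x$ and every $z_j$ lies in $[\bar x/3,\bar x]$.

For $j\in U$ and $j'\notin U$, we have $(Fx)_j\ge(1-o(1))m\bar x$ and $(Fx)_{j'}\le\bar x\le m\bar x/8$. Using (3) again,
$$z_j-z_{j'}\ge\frac{\alpha m\bar x}L\Bigl(1-o(1)-\frac18-\frac14\Bigr)\ge\frac{m\bar x}{5L}.$$

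The hubs have the largest entries of $v$. Block entries lie in $[\bar x/(3N),\bar x/N]$. Connector entries are at most $2\bar x/L$, and pool entries are at most $N\bar x/L\le\bar x/(10N)$. Hence $S_k$ consists of the $N$ hubs and the clique $\bigcup_{j\in U}B_j$, and has density $1-O(1/N)$.

Finally, $\Delta_k\ge m\bar x/(5LN)$, $\beta\le300\bar x/L$ and $N\le\sqrt k$. These give (ii). ∎

## F Proofs of Theorems 3 and 4

In each reduction, we build $G_0$, run $\mathcal M(G_0)$ independently $2n$ times, and accept if some output is denser than the bound proved for no-instances. A no-instance is never accepted.

For a yes-instance, we analyze the graph $G$ obtained with
$$m=\Bigl\lfloor\frac{a\ln n}{12r\epsilon}\Bigr\rfloor.$$
It differs from $G_0$ in at most $3rm\le a\ln n/(4\epsilon)$ edges. Below we always have $r=o(\ln n)$. Thus, on large inputs, the conditions on $m$ in Lemmas 3 and 4 hold, and $m\ge a\ln n/(24r\epsilon)$.

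**Preparing Clique instances.** Two standard steps turn an instance of $r$-Clique, $r\ge3$, into an equivalent regular instance with no $(r+1)$-clique.

First pass to the graph on $V\times[r]$ in which $(u,i)$ and $(u',i')$ are adjacent when $uu'$ is an edge and $i\neq i'$. Let it have $N_1$ vertices. Then take $2N_1$ copies of it, and join the copies of each vertex $u$ by an $(N_1-\deg u)$-regular bipartite graph. Every triangle lies inside one copy. Call the result $H$, and let $N=2N_1^2$.

**Theorems 3(a) and 4 under (H1).** For Theorem 3(a), apply Lemma 3 to $H[N]$, with $k=rN$. In a yes-instance, take one seed from each block of an $r$-clique. Since $H$ has no $(r+1)$-clique, $K$ is exactly the union of these blocks. For Theorem 4, apply Lemma 4 to $H$.

By Lemmas 3(i), 4(i) and 6, all $k$-sets in a no-instance have density at most
$$1-2/r^2+O(N^{-1/2}).$$

Suppose that $\mathbb E\operatorname{den}_G(\mathcal M(G))>1-1/(2r^2)$ for all large yes-instances. By Lemma 2 with $\rho=1-1/r^2$, the reduction accepts them with probability at least $1-e^{-2}$. For fixed $r$, it runs in polynomial time, with an exponent that depends only on that of $\mathcal M$.

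By (H1), this is impossible for some $r\ge3$ depending only on that exponent. So infinitely many of the graphs $G$ have expected density at most $1-1/(2r^2)$. By Lemmas 3(ii) and 4(ii), they have all the stated properties with
$$c=\min\Bigl\{\frac1{2r^2},\frac a{36000\,r}\Bigr\}.\tag{4}$$

**Theorem 4 under (H2).** Split a 3SAT formula with $M$ clauses into $r=\lceil M^{\gamma/5}\rceil$ nearly equal groups of clauses. Create a vertex for each satisfying assignment to the variables of a group, and join consistent vertices from different groups. Pad with isolated vertices to $r2^{3\lceil M/r\rceil}$ vertices. This graph has an $r$-clique exactly when the formula is satisfiable.

Run the preceding reduction. Now $\ln n=\Theta(M^{1-\gamma/5})$, so success in time $n^{O(1)}$ would contradict (H2). Since $r^2=o((\ln n)^\gamma)$, the quantity (4) exceeds $(\ln n)^{-\gamma}$ for large $n$.

**Theorem 3(b).** Apply Fact 2 to obtain a formula $\psi$ on $N=O(M\operatorname{polylog}M)$ variables. We may assume that $N$ is large. Put $\ell=\lceil N^{1-\gamma/5}\rceil$ and $k=\binom N\ell$, and apply Lemma 3 to $H_{\psi,\ell}$. Here $w=2^\ell k\le k^2$, so
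$$k=n^{\Omega(1)},\qquad\ln n=\Theta(N^{1-\gamma/5}\ln N).$$

Let $\rho_0=2^{-(\ln n)^{1-\gamma}}$. By Fact 3 and Lemma 3(i), every $k$-set in a no-instance has density at most
$$2^{-c_0N^{1-4\gamma/5}}+O(k^{-1/2})=o(\rho_0).$$

In a yes-instance, fix a satisfying assignment. Cover the variables by $r=\lceil N/\ell\rceil$ sets of size $\ell$, and take the corresponding restrictions as seeds. A common neighbor of the seeds must agree with the assignment. Hence $K$ is the clique of all $k$ restrictions of the assignment. Since $r=o((\ln n)^\gamma)$, Lemma 3(ii) gives $S_k=K$ and
$$\Delta_k\ge\frac{\beta(\ln n)^{1-\gamma}}{\epsilon\lambda_1}.$$

Suppose that $\mathbb E\operatorname{den}_G(\mathcal M(G))>\rho_0$ for all large yes-instances. Since $\rho_0=n^{-o(1)}$, Lemma 2 applies with $\rho=\rho_0/2$, and its term $t/\binom k2$ is $o(\rho_0)$. The reduction then decides 3SAT in time $n^{O(1)}=O(2^{M^{1-\gamma/10}})$, contradicting (H2). ∎
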